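# Rounding Gives a Short Proof of the Discretization Mismatch Bound for Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier neural operator (FNO) can be run on different grids with the same weights, but its output depends on the grid. Anonymous (2026) gives an explicit bound on this mismatch for a single-layer FNO at the common points of two nested dyadic grids. We prove that theorem, with the same assumptions and the same constant, by one chain of inequalities and without auxiliary lemmas. Rounding a point of the fine grid of size $M$ down to the coarse grid of size $N$ moves it by at most $1/N-1/M$, which is exactly the grid dependence of the bound. The remaining factor $1/2$ comes from $2uv\le u^2+v^2$, applied to the lifting and projection weights. Separately, we use the same rounding to treat FNOs of any depth and inputs of bounded variation.

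## 1 Introduction

### 1.1 Background

FNOs (Li et al., 2021) learn maps between function spaces, such as solution operators of partial differential equations. Each layer combines a pointwise affine map, a multiplier on finitely many Fourier modes, and an activation. The weights do not refer to a grid. The Fourier coefficients, however, are computed as grid averages, so a change of resolution changes the prediction.

### 1.2 Motivation

Earlier work measures this effect in two ways. The first compares a grid with the continuum. Tu et al. (2024, Theorem 3.1) treat a discrete Fourier coefficient as a Riemann sum and estimate its error cell by cell. Lanthaler et al. (2024) estimate the error of the whole network through aliasing and Sobolev regularity.

The second compares two grids. Gao et al. (2025) call the resulting difference the discretization mismatch error (DME). Anonymous (2026, Theorem 3.5), which we call the source paper, bounds the DME of a single-layer FNO at common grid points, uniformly in the finer resolution.

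The source paper's argument has three parts: a lemma on the parameters, a lemma on discrete Fourier coefficients, and the passage to the output. The second part, its Lemma 3.4, carries all the dependence on the grids. In the version available to us this lemma is left unproved, because Appendix B.3 repeats the proof of the parameter lemma. This suggests the following question.

> *Can the bound, including its constant, be proved without the Fourier coefficient lemma?*

### 1.3 Contribution

#### 1.3.1 A proof without auxiliary lemmas

We answer this question affirmatively (Theorem 3.3, proved in Appendix A.1). With $N=2^n$ and $M=2^{n+r}$, the source paper's bound can be grouped as

$$
L_\sigma\cdot
\underbrace{\frac{D^2}{2}}_{\text{lifting and projection}}\cdot
\underbrace{(2k_{\max}+1)D}_{\text{Fourier weights}}\cdot\;
C_f(a)\cdot
\underbrace{\left(\frac1N-\frac1M\right)}_{\text{largest rounding distance}} .
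$$

The source paper asks the quadrature estimate to supply the factor $1/2$. Its own assumption on the parameters already supplies that factor. It therefore suffices to bound an average by its largest term.

#### 1.3.2 Deep networks and discontinuous inputs

The source paper's experiments include up to four layers and a step-function input, which its theorem does not cover. Theorem 3.5 gives a bound of the form $C(1/N-1/M)$ for every depth and every input of bounded variation. The short proof does not depend on this extension.

#### 1.3.3 Comparison with existing arguments

We know of no other published proof of this exact inequality. Table 1 therefore compares our proof with the shortest ones we can assemble from existing methods.

Table 1: Work needed to control the difference between the two grids.

| Route | Steps |
|---|---|
| Source paper, with its Lemma 3.4 completed as in Remark 3.4(i) | Pair fine points with coarse points, estimate each offset within a cell separately, and sum an arithmetic progression |
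| Through the continuum, as in Tu et al. (2024) or Lanthaler et al. (2024) | Introduce exact Fourier coefficients, prove a quadrature or aliasing estimate, apply it to both grids, and convert the sum of the errors into the required multiple of $1/N-1/M$ |
| This paper | Pair fine points with coarse points and use one bound for all pairs |

The pairing itself is not new. Rounding to a cell corner is the classical device for Riemann sums and is used by Tu et al. (2024). Viewing a coarse sample as a fine sample with repeated entries is the duplication embedding of Levin et al. (2025, Section 2). It is also a coupling of two empirical measures, the viewpoint behind the general Wasserstein stability results of Mis et al. (2026). We handle the activation and the projection as the source paper does. Our contribution is to notice that the crudest estimate for this pairing already gives the full theorem, so that the coefficient lemma can be dropped.

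## 2 Preliminaries

### 2.1 Architecture of the discretized FNO

As in the theorem being reproved, the domain is $\mathbb T=\mathbb R/\mathbb Z$, inputs and outputs are scalar, and the hidden width $d_v$ is arbitrary. For a positive integer $J$, let

$$
\Lambda_J:=\{0,1/J,\dots,(J-1)/J\},\qquad K:=\{-k_{\max},\dots,k_{\max}\}.
$$

Given an input $a$, the FNO with $T$ layers computes, for $x\in\Lambda_J$ and $t=0,\dots,T-1$,

$$
\begin{aligned}
\boldsymbol v_0^J(x)&:=a(x)\boldsymbol p,\\
\boldsymbol v_{t+1}^J(x)&:=\sigma\big(W_t\boldsymbol v_t^J(x)+\mathcal K_t^J\boldsymbol v_t^J(x)+\boldsymbol b_t\big),\\
\Psi_{\boldsymbol\theta}^J(a)(x)&:=\boldsymbol q^\top\boldsymbol v_T^J(x).
\end{aligned}
$$

Here $\sigma:\mathbb R^{d_v}\to\mathbb R^{d_v}$ is the activation, and

$$
\mathcal K_t^Ju(x):=\sum_{k\in K}e^{2\pi ikx}R_t^k\,\frac1J\sum_{y\in\Lambda_J}u(y)e^{-2\pi iky}. \tag{1}
$$

### 2.2 Parameterization

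The weights are $\boldsymbol p,\boldsymbol q,\boldsymbol b_t\in\mathbb R^{d_v}$, $W_t\in\mathbb R^{d_v\times d_v}$ and $R_t^k\in\mathbb C^{d_v\times d_v}$. The matrices $R_t^{-k}$ and $R_t^k$ are entrywise conjugates, which serves only to make (1) real. The vector $\boldsymbol\theta$ lists all the weights, with complex entries split into real and imaginary parts, and ranges over a set $\Theta$. Writing $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ for the Euclidean and Frobenius norms, we have

$$
\|\boldsymbol\theta\|_2^2=\|\boldsymbol p\|_2^2+\|\boldsymbol q\|_2^2+\sum_{t=0}^{T-1}\Big(\|W_t\|_{\mathrm F}^2+\|\boldsymbol b_t\|_2^2+\sum_{k\in K}\|R_t^k\|_{\mathrm F}^2\Big).
$$

### 2.3 Pointwise discretization mismatch error

Throughout, $n,r\in\mathbb N$, $N=2^n$, $M=2^{n+r}$, and

$$
\delta:=\frac1N-\frac1M=\left(1-\frac1{2^r}\right)\frac1{2^n}.
$$

The pointwise DME at $x\in\Lambda_N\subset\Lambda_M$ is $|\Psi_{\boldsymbol\theta}^M(a)(x)-\Psi_{\boldsymbol\theta}^N(a)(x)|$.

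## 3 Main results

We keep the hypotheses of the source paper.

**Assumption 3.1.**

- **(A1)** The input $a$ belongs to $H^s(\mathbb T;\mathbb R)$, where $s>3/2$.
- **(A2)** The activation $\sigma$ is $L_\sigma$-Lipschitz in the Euclidean norm.
- **(A3)** Every $\boldsymbol\theta\in\Theta$ satisfies $\|\boldsymbol\theta\|_2\le D$.

**Remark 3.2.** By the Sobolev embedding theorem (Adams & Fournier, 2003), every element of $H^s(\mathbb T;\mathbb R)$ with $s>3/2$ has a $C^1$ representative. As in the source paper, this allows us to define

$$
f_k(y):=a(y)e^{-2\pi iky},\qquad C_f(a):=\max_{k\in K}\max_{y\in[0,1]}|f_k'(y)|.
$$

Each $f_k$ is then $C_f(a)$-Lipschitz. We make no other use of (A1).

The next statement is Theorem 3.5 of the source paper. To prove it, we write both outputs using averages over the fine grid and compare them term by term. The proof is in Appendix A.1.

**Theorem 3.3.** *Let $T=1$ and let (A1), (A2) and (A3) hold. For every $x\in\Lambda_N$ and $\boldsymbol\theta\in\Theta$,*

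$$
\left|\Psi_{\boldsymbol\theta}^M(a)(x)-\Psi_{\boldsymbol\theta}^N(a)(x)\right|
\le\frac{L_\sigma C_f(a)D^3(2k_{\max}+1)}{2}\left(1-\frac1{2^r}\right)\frac1{2^n}.
$$

**Remark 3.4.** Two variations, neither needed for Theorem 3.3, are verified in Appendix A.2.

1. Using the mean rounding distance in place of the largest one supplies the missing proof of the source paper's Lemma 3.4. We refer to this as (i).
2. Rounding to the nearest coarse point replaces $1-2^{-r}$ by $1/2$ in Theorem 3.3. Thus the bound for $r=1$ holds for every $r\ge1$. We refer to this as (ii).

With several layers, we compare the fine hidden state at each point with the coarse hidden state at its rounded point. This needs no smoothness of the hidden states. The proof is in Appendix A.3.

**Theorem 3.5.** *Let $T\ge1$ and let (A2) and (A3) hold. Let $a:[0,1]\to\mathbb R$ satisfy $|a|\le A$ and have total variation at most $V$. For every $x\in\Lambda_N$ and $\boldsymbol\theta\in\Theta$,*

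$$
\left|\Psi_{\boldsymbol\theta}^M(a)(x)-\Psi_{\boldsymbol\theta}^N(a)(x)\right|\le C\left(1-\frac1{2^r}\right)\frac1{2^n},
$$

*where $C$ depends only on $T$, $L_\sigma$, $\|\sigma(0)\|_2$, $D$, $k_{\max}$, $A$ and $V$.*

This dependence on $n$ and $r$ is attained by the source paper's step input, the indicator of $[0,1/2]$. Its average over $\Lambda_J$ is $1/2+1/J$ for even $J$. If $T=d_v=1$, $\sigma$ is the identity, and $R_0^k=0$ for $k\ne0$, the DME is therefore exactly $|qR_0^0p|\,\delta$.

## 4 Conclusion

The single-layer mismatch bound, with its stated constant, follows from the largest rounding distance between the grids and the inequality $2uv\le u^2+v^2$. No finer quadrature estimate is needed. Applied layer by layer, the same rounding covers deep FNOs and inputs with jumps.

## References

Robert A. Adams and John J. F. Fournier. *Sobolev Spaces*. Elsevier, second edition, 2003.

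Anonymous. Refinement does not amplify discretization mismatch in Fourier neural operators. Submission to ICLR 2027, 2026.

Wenhan Gao, Ruichen Xu, Yuefan Deng, and Yi Liu. Discretization-invariance? On the discretization mismatch errors in neural operators. In *ICLR*, 2025.

Samuel Lanthaler, Andrew M. Stuart, and Margaret Trautner. Discretization error of Fourier neural operators. arXiv:2405.02221, 2024.

Eitan Levin, Yuxin Ma, Mateo Díaz, and Soledad Villar. On transferring transferability: Towards a theory for size generalization. arXiv:2505.23599, 2025.

Zongyi Li, Nikola Kovachki, Kamyar Azizzadenesheli, Burigede Liu, Kaushik Bhattacharya, Andrew M. Stuart, and Anima Anandkumar. Fourier neural operator for parametric partial differential equations. In *ICLR*, 2021.

S. David Mis, Trevor Teolis, Ivan Dokmanić, Matti Lassas, and Maarten V. de Hoop. All roads lead to Markov kernel networks: A representation theorem for discretization-stable learning. arXiv:2611.10051, 2026.

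George Pólya and Gábor Szegő. *Problems and Theorems in Analysis I*. Springer, 1972.

Luana Ruiz, Luiz F. O. Chamon, and Alejandro Ribeiro. Graphon neural networks and the transferability of graph neural networks. In *NeurIPS*, 2020.

Renbo Tu, Colin White, Jean Kossaifi, Boris Bonev, Nikola Kovachki, Gennady Pekhimenko, Kamyar Azizzadenesheli, and Anima Anandkumar. Guaranteed approximation bounds for mixed-precision neural operators. In *ICLR*, 2024. arXiv:2307.15034.

## A Proof

### A.1 Proof of Theorem 3.3

*Proof.* Round each $y\in\Lambda_M$ down to $\bar y:=\lfloor Ny\rfloor/N$. The points that round to a given $z\in\Lambda_N$ are the $M/N$ points $z,\,z+1/M,\,\dots,\,z+\delta$. Hence, for any function $g$ on $\Lambda_N$,

$$
0\le y-\bar y\le\delta,\qquad \frac1N\sum_{z\in\Lambda_N}g(z)=\frac1M\sum_{y\in\Lambda_M}g(\bar y). \tag{2}
$$

At $x\in\Lambda_N$, the two arguments of $\sigma$ share the term $a(x)W_0\boldsymbol p+\boldsymbol b_0$, so they differ only through (1). By Cauchy–Schwarz, (A2), and (2) with $g=f_k$,

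$$
\begin{aligned}
\left|\Psi_{\boldsymbol\theta}^M(a)(x)-\Psi_{\boldsymbol\theta}^N(a)(x)\right|
&\le L_\sigma\|\boldsymbol q\|_2\,\bigg\|\sum_{k\in K}e^{2\pi ikx}R_0^k\boldsymbol p\;\frac1M\sum_{y\in\Lambda_M}\big(f_k(y)-f_k(\bar y)\big)\bigg\|_2\\
&\le L_\sigma\|\boldsymbol q\|_2\|\boldsymbol p\|_2\,(2k_{\max}+1)D\;C_f(a)\,\delta,
\end{aligned}
$$

where the second line uses $\|R_0^k\|_{\mathrm F}\le D$ and $|f_k(y)-f_k(\bar y)|\le C_f(a)\delta$. Finally, (A3) gives $\|\boldsymbol q\|_2\|\boldsymbol p\|_2\le\frac12(\|\boldsymbol p\|_2^2+\|\boldsymbol q\|_2^2)\le D^2/2$. ∎

### A.2 Verification of Remark 3.4

(i) Within each coarse cell, the distances $y-\bar y$ are $0,1/M,\dots,\delta$, whose mean is $\delta/2$. By (2), the $k$-th discrete Fourier coefficients of $\boldsymbol v_0^M$ and $\boldsymbol v_0^N$ therefore differ in norm by

$$
\bigg\|\frac{\boldsymbol p}{M}\sum_{y\in\Lambda_M}\big(f_k(y)-f_k(\bar y)\big)\bigg\|_2
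\le\frac{DC_f(a)}{M}\sum_{y\in\Lambda_M}(y-\bar y)=\frac{DC_f(a)}2\,\delta .
$$

This is the inequality of the source paper's Lemma 3.4.

(ii) Put $\tilde y:=\lfloor Ny+1/2\rfloor/N$, so that $|y-\tilde y|\le1/(2N)$. This map is translation by $1/(2N)$ followed by rounding down. Since $r\ge1$, the translation permutes $\Lambda_M$ modulo $1$. The identity in (2) thus holds with $\tilde y$ in place of $\bar y$ for every $1$-periodic $g$, and in particular for $f_k$. The proof in Appendix A.1 now applies with $1/(2N)$ in place of $\delta$. ∎

### A.3 Proof of Theorem 3.5

Comparing piecewise constant hidden states layer by layer is a standard method for graph networks (Ruiz et al., 2020; Levin et al., 2025). The estimate for $t=0$ below adapts the classical Riemann sum bound for functions of bounded variation (Pólya & Szegő, 1972, Part II, Chapter 1).

*Proof.* Set $\kappa_t(z):=\sum_{k\in K}R_t^ke^{2\pi ikz}$, so that (1) reads

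$$
\mathcal K_t^Ju(x)=\frac1J\sum_{y\in\Lambda_J}\kappa_t(x-y)u(y).
$$

By (A3), $\|\kappa_t(z)\|_{\mathrm F}\le S:=(2k_{\max}+1)D$ and $\|\kappa_t'(z)\|_{\mathrm F}\le S':=2\pi k_{\max}S$. Induction on $t$ gives $\|\boldsymbol v_t^J(x)\|_2\le B_t$ on every grid, where

$$
B_0:=DA,\qquad B_{t+1}:=\|\sigma(0)\|_2+L_\sigma\big((D+S)B_t+D\big).
$$

For $x\in\Lambda_M$, let $e_t(x):=\|\boldsymbol v_t^M(x)-\boldsymbol v_t^N(\bar x)\|_2$, and put

$$
\eta_t:=\max\bigg\{\frac1M\sum_{y\in\Lambda_M}e_t(y),\ \max_{z\in\Lambda_N}e_t(z)\bigg\}.
$$

We first bound $\eta_0$. The function $e_0$ vanishes on $\Lambda_N$. For each of the $M\delta$ nonzero offsets $h\in\{1/M,\dots,\delta\}$, the intervals $[z,z+h]$ with $z\in\Lambda_N$ are disjoint, so $\sum_{z\in\Lambda_N}|a(z+h)-a(z)|\le V$. Summing over $h$, dividing by $M$, and using $\|\boldsymbol p\|_2\le D$ gives $\eta_0\le DV\delta$.

Next, for $x\in\Lambda_M$, the identity in (2) shows that $\mathcal K_t^M\boldsymbol v_t^M(x)-\mathcal K_t^N\boldsymbol v_t^N(\bar x)$ equals

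$$
\frac1M\sum_{y\in\Lambda_M}\Big[\kappa_t(x-y)\big(\boldsymbol v_t^M(y)-\boldsymbol v_t^N(\bar y)\big)+\big(\kappa_t(x-y)-\kappa_t(\bar x-\bar y)\big)\boldsymbol v_t^N(\bar y)\Big].
$$

Both $x-\bar x$ and $y-\bar y$ lie in $[0,\delta]$, so $|(x-y)-(\bar x-\bar y)|\le\delta$. The displayed vector thus has norm at most $S\eta_t+S'B_t\delta$. By (A2) and $\|W_t\|_{\mathrm F}\le D$,

$$
e_{t+1}(x)\le L_\sigma\big(De_t(x)+S\eta_t+S'B_t\delta\big).
$$

Taking the average over $\Lambda_M$, and separately the maximum over $\Lambda_N$, yields

$$
\eta_{t+1}\le L_\sigma\big((D+S)\eta_t+S'B_t\delta\big).
$$

Hence $\eta_t\le C_t\delta$, where $C_0:=DV$ and $C_{t+1}:=L_\sigma((D+S)C_t+S'B_t)$. For $x\in\Lambda_N$ we have $\bar x=x$, so the DME is at most $\|\boldsymbol q\|_2\,e_T(x)\le DC_T\delta$. The theorem follows with $C:=DC_T$. ∎
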